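\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{The Exact High-Dimensional Minimax Risk of Sequential Black-Box Gradient Estimation Under a Lipschitz Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gradient in $\RR^p$ is to be estimated from $n$ function evaluations with independent noise of variance at most $b$. We ask whether a nonlinear procedure that chooses its points adaptively can do better than finite differences. For functions with $L$-Lipschitz gradient we show that, as $p\to\infty$, it cannot. The minimax mean squared error is $(2+o(1))Lp\sqrt{b/n}$, uniformly over budgets that are multiples of $2p$, and central differences along random orthonormal bases attain it. The lower bound comes from an exact description of what sequential sampling can learn about finitely many hidden Gaussian directions, when the objective is a known regular function of these directions and the norm, the noise is Gaussian and the inputs are bounded. The limit is given by a matrix differential inclusion, and if $n/p\to\infty$, finitely many rounds of central differences come arbitrarily close to it. The optimality of one step size depends on the function class: if the Hessian is Lipschitz in operator norm and $p,n/p\to\infty$, two step sizes do strictly better.
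\end{abstract}

\section{Introduction}
Sensitivity analysis and simulation optimization both rely on gradients that have to be estimated from noisy output; see \cite{fu,berahas} for surveys. When the model is a black box, the usual tool is the central finite difference (CFD), taken along the coordinate axes \cite{kw} or along random directions \cite{spall,flaxman,nesterov}. This estimator is very restrictive. It fixes its design in advance, uses one step size and combines the outputs linearly. An experimenter could instead place each evaluation in the light of all earlier ones, and process the data in any way.

Lam, Li and Zhang \cite{llz} asked whether CFD is the best possible in a minimax sense. They worked with fixed designs and a third-order bound on the Taylor remainder. In one dimension they proved that CFD is exactly optimal among linear estimators. Among all estimators they proved optimality up to a factor polynomial in the dimension $p$. Later work has settled the orders of several related problems for adaptive algorithms. An order leaves open, however, whether adaptivity and nonlinearity can save a fixed fraction of the budget, and so it does not identify a best estimator.

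Our main result answers this question in high dimension for functions with $L$-Lipschitz gradient. This class differs from the one in \cite{llz}, and is the standard one in zeroth-order optimization. With $n$ evaluations of variance at most $b$, where $n$ is any multiple of $2p$, the minimax mean squared error (MSE) over all sequential procedures is
\[
(2+o(1))\,L\,p\sqrt{b/n}\qquad\text{as }p\to\infty .
\]
CFD along random orthonormal bases, with a step size tuned to $L$ and $b$, attains this value (Theorems \ref{thm:upper} and \ref{thm:main}).

The proof rests on a second result, which is not specific to gradient estimation. Suppose the objective is a known regular function of $\|x\|$ and of a fixed number of hidden Gaussian directions, observed on a ball with Gaussian noise. We determine exactly which correlations with the hidden directions a sequential procedure can achieve as $p\to\infty$. If also $n/p\to\infty$, all of them are achieved, to any accuracy, by finitely many rounds of CFD (Theorem \ref{thm:reach}). In this model finite differences therefore lose nothing, whether the aim is to estimate a gradient or to minimize the function.

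Finally, we show that the optimality of one step size is a property of the class. If the Hessian is Lipschitz in operator norm and $p,n/p\to\infty$, a combination of two step sizes beats the best single one by a constant factor (Theorem \ref{thm:hessian}).

The main methodological difficulty is that a bound on the total Fisher information is too crude. A sequential procedure can move toward the directions it has already learned, where evaluations may be much more informative. We use a van Trees argument \cite{gill} in which only the part of each input outside a small, data-dependent subspace is counted. This ties the reachable inputs at each time to the information collected so far. We then construct a worst-case function with two hidden directions. The second one makes it costly to locate the first. For the Lipschitz Hessian class we use unique continuation for quasiregular maps.

Our work is related to the minimax theory of zeroth-order optimization. The order $p/\sqrt n$ for smooth strongly convex problems is due to \cite{shamir}. Sharp orders under higher smoothness follow from \cite{akhavan,zhang}, and the construction of \cite{zhang} also gives the order $p/\sqrt n$ in our problem. Hessians that are Lipschitz in Frobenius norm are treated in \cite{yu,hong}, and lower bounds for gradient estimation also appear in \cite{honorio}. All these bounds leave at least a constant factor undetermined. Random orthonormal directions are well known \cite{kozak,loginov}, and our upper bound uses the Poincar\'e inequality as in \cite{akhavan}. The closest precedent for Theorem \ref{thm:reach} is \cite{rajaraman}, which bounds the learning trajectory for one hidden direction by differential equations, without sharp constants. The form of that theorem recalls the state evolution of \cite{celentano}, which concerns first-order algorithms on a given random design. The idea that Gaussian priors make linear estimators exactly minimax in high dimension goes back to Pinsker \cite{pinsker}.

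Section \ref{sec:linear} studies linear estimators with randomized designs. Section \ref{sec:general} treats all sequential procedures. Section \ref{sec:conclusion} concludes. The appendix contains auxiliary results and the remaining proofs.

\section{Linear Estimators with Randomized Design}\label{sec:linear}
Section \ref{sec:lipgrad} gives the setting and bounds the risk of CFD under a Lipschitz gradient. Section \ref{sec:liphess} considers a Lipschitz Hessian. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Lipschitz Gradient}\label{sec:lipgrad}
Let $f:\RR^p\to\RR$ with $p\ge2$, and take the origin as the point of interest. An evaluation at $x$ returns a fresh draw $Y(x)$ with mean $f(x)$ and variance at most $b$. A \emph{procedure} with budget $n$ chooses each input $x_j$ as a measurable function of a random seed and the earlier outputs $Y_1,\dots,Y_{j-1}$. It then returns an estimate $\widehat\theta$. For a class $\mathcal F$, the minimax risk is
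\[
R_p(n,\mathcal F)=\inf_{\text{procedures}}\ \sup_{f\in\mathcal F,\ \text{noise laws}}E\|\widehat\theta-\nabla f(0)\|^2 .
\]
Our main class is
\[
\mathcal C_L=\{f:\ \|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|\text{ for all }x,x'\}.
\]
It places no bound on $\nabla f(0)$.

For $n=2pm$, draw $m$ independent uniformly random orthonormal bases $(u_{l1},\dots,u_{lp})$. The CFD estimator with step $\delta$ is
\begin{equation}\label{cfd}
\bar G_n(\delta)=\frac1m\sum_{l=1}^m\sum_{i=1}^p\frac{Y(\delta u_{li})-Y(-\delta u_{li})}{2\delta}\,u_{li}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $n$ be a multiple of $2p$ and $\delta=(p(p-1)b/(nL^2))^{1/4}$. For every $f\in\mathcal C_L$,
\[
E\|\bar G_n(\delta)-\nabla f(0)\|^2\le 2\sqrt{\frac p{p-1}}\;Lp\sqrt{\frac bn}.
\]
\end{theorem}

\begin{proof}
Given the bases, the noise in \eqref{cfd} has mean zero and total variance at most $p^2b/(n\delta^2)$. Put
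\[
q(u)=\frac{f(\delta u)-f(-\delta u)}{2\delta}-\nabla f(0)^\top u .
\]
Without noise, the error from one basis is $\sum_iq(u_i)u_i$. The function $q$ is odd, and $\nabla q(u)=\frac12(\nabla f(\delta u)+\nabla f(-\delta u))-\nabla f(0)$. For $u$ uniform on the sphere, Lemma \ref{lem:poincare} gives
\begin{equation}\label{frame}
E\Big\|\sum_iq(u_i)u_i\Big\|^2=p\,Eq(u)^2\le\frac p{p-1}E\|\nabla q(u)\|^2\le\frac p{p-1}L^2\delta^2 .
\end{equation}
Averaging over bases does not increase this. The MSE is thus at most $\frac p{p-1}L^2\delta^2+p^2b/(n\delta^2)$, and the stated $\delta$ minimizes this bound.
\end{proof}

Both features of the design matter. Along the coordinate axes, the function $\frac L2\sum_ix_i|x_i|$ forces a risk of at least $Lp^{3/2}\sqrt{b/n}$ for every step size. With simultaneous perturbation the risk is infinite, because linear functions are not differentiated exactly \cite[Theorem 3]{llz}.

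\subsection{Lipschitz Hessian}\label{sec:liphess}
Let
\[
\mathcal H_a=\{f:\ \|\nabla^2f(x)-\nabla^2f(x')\|\le a\|x-x'\|\text{ for all }x,x'\}.
\]
This is the globally smooth counterpart of the class $\mathcal A_2$ in \cite{llz}. Here no single step size is optimal.

\begin{theorem}\label{thm:hessian}
Let $p\to\infty$ and $n/p\to\infty$, with $n$ a multiple of $2p$, and put $r^*=3(abp^2/(4n))^{2/3}$. Then, with the supremum also over noise laws,
\[
\inf_{\delta>0}\ \sup_{f\in\mathcal H_a}E\|\bar G_n(\delta)-\nabla f(0)\|^2\ge(1-o(1))\,r^* .
\]
On the other hand, there is a universal constant $c>0$ such that a linear combination of two CFD estimators, with total budget $n$, has worst-case MSE at most $(1-c+o(1))r^*$ on $\mathcal H_a$.
\end{theorem}

The reason is that, in the limit, the worst bias is produced only by an exact cubic, which extrapolation detects. The proof is in Appendix \ref{app:proofs}. It does not give an explicit value of $c$.

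\section{General Minimax Risk}\label{sec:general}
We now allow all procedures. Section \ref{sec:mainresult} states the main result. Section \ref{sec:reach} describes what sequential sampling can learn about hidden directions. Section \ref{sec:worst} applies this description to a worst-case function.

\subsection{Optimality of Central Differences}\label{sec:mainresult}

\begin{theorem}\label{thm:main}
Let $p\to\infty$. Uniformly over $L,b>0$ and over all multiples $n$ of $2p$,
\[
R_p(n,\mathcal C_L)=(2+o(1))\,Lp\sqrt{b/n}.
\]
Hence the estimator of Theorem \ref{thm:upper} is asymptotically minimax among all procedures. The lower bound holds for every $n\ge2p$, and already for i.i.d.\ $N(0,b)$ noise.
\end{theorem}

Adding a known quadratic changes nothing in the problem. So the theorem also covers $\mu$-strongly convex functions with $L$-Lipschitz gradient, for any $0\le\mu<L$. Their minimax risk is $(1+o(1))(L-\mu)p\sqrt{b/n}$.

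\subsection{Hidden Directions}\label{sec:reach}
Fix an integer $k\ge1$ and numbers $\bar r,T>0$. A \emph{profile} is a continuous function $F(s,r)$ on $\RR^k\times[0,\bar r]$ whose partial gradient $\gamma=\nabla_sF$ exists and is bounded and Lipschitz. Put $\bar p=p+p^{3/4}$, and let $V\in\RR^{p\times k}$ have i.i.d.\ $N(0,1/\bar p)$ entries. Since $V^\top V=(p/\bar p)I+O_P(p^{-1/2})$, we have $V^\top V\to I$, and $V^\top V\preceq I$ with probability tending to one. The objective is
\[
f_V(x)=F(V^\top x,\|x\|),\qquad\|x\|\le\bar r .
\]
The procedure knows $F$ but not $V$. The noise is i.i.d.\ $N(0,b)$ with
\[
b=n/(Tp^2),
\]
so $T$ is the normalized budget.

For a positive semidefinite $k\times k$ matrix $J$, let $M(J)=I-(I+J)^{-1}$. Call a triple $(s,r,y)$ with $0\le y\le r\le\bar r$ \emph{accessible from $J$} if
\begin{equation}\label{access}
ss^\top\preceq(r^2-y^2)\,M(J).
\end{equation}
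One should think of an input $x$ of length $r$ with $V^\top x=s$. A component of length $y$ explores new directions, and the rest lies in directions already learned. The matrix $J$ is the information collected so far. Define the compact convex set
\[
\mathcal K(J)=\operatorname{conv}\{y^2\gamma(s,r)\gamma(s,r)^\top:\ (s,r,y)\text{ accessible from }J\}.
\]
A \emph{feasible path} is a Lipschitz function $J$ on $[0,T]$ with
\begin{equation}\label{inclusion}
J(0)=0,\qquad\dot J(\tau)\in\mathcal K(J(\tau))\quad\text{for almost every }\tau .
\end{equation}
Finally, let
\[
\mathcal O_T=\{v\in\RR^k:\ vv^\top\preceq M(J(T))\text{ for some feasible path }J\}.
\]

By a \emph{round of CFD} we mean central differences at one center, with one step size, along a uniformly random orthonormal basis of a hyperplane, with repeated evaluations averaged.

\begin{theorem}\label{thm:reach}
Fix $k,\bar r,T$ and a profile $F$, and let $p,n\to\infty$.
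\begin{enumerate}
\item For every sequence of procedures returning a unit vector $\widehat u$, we have $\operatorname{dist}(V^\top\widehat u,\mathcal O_T)\to0$ in probability.
\item Suppose $n/p\to\infty$. For every $v\in\mathcal O_T$ and $\epsilon>0$, a procedure consisting of a fixed number of rounds of CFD returns a unit vector $\widehat u$ with $P(\|V^\top\widehat u-v\|\le\epsilon)\to1$.
\end{enumerate}
\end{theorem}

The value of $f_V$ at an output is determined by the output's length and its correlation with $V$. So, asymptotically, is the distance from the output to any fixed combination of the columns of $V$. For such criteria, rounds of CFD match every procedure. For example, if $n/p\to\infty$, the smallest value of $f_V$ that can be reached in probability is $\inf\{F(rv,r):v\in\mathcal O_T,\ 0\le r\le\bar r\}$, and rounds of CFD come arbitrarily close to it.

We prove the first assertion here, and the second in Appendix \ref{app:proofs}.

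\begin{proof}[Proof of Assertion 1]
Let $\mathcal I_j$ be the $\sigma$-field generated by the seed and $Y_1,\dots,Y_j$. Write $\xi_j=Y_j-f_V(x_j)$. Constants $C$ depend only on $k,\bar r,T,F$.

\medskip\noindent\emph{Step 1: splitting the inputs.} We build subspaces $\{0\}=U_0\subset U_1\subset\cdots$. Let $u$ be the normalized component of $x_j$ orthogonal to $U_{j-1}$. If this component is nonzero and
\[
\frac1n\sum_{i<j}(u^\top x_i)^2>p^{-1/2},
\]
put $U_j=U_{j-1}+\RR u$. Otherwise put $U_j=U_{j-1}$. Then $U_j$ is $\mathcal I_{j-1}$-measurable. The added vectors are orthonormal and $\frac1n\sum_ix_ix_i^\top$ has trace at most $\bar r^2$, so $\dim U_n\le\bar r^2\sqrt p$. Also put $U_{n+1}=U_n+\RR\widehat u$.

Write $x_j=z_j+w_j$ with $z_j\in U_j$ and $w_j\perp U_j$. For $i<j$ we have $w_i^\top w_j=x_i^\top w_j$, and by construction $\frac1n\sum_{i<j}(x_i^\top w_j)^2\le\bar r^2p^{-1/2}$. Hence $D=\frac1n\sum_jw_jw_j^\top$ satisfies
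\begin{equation}\label{deloc}
\|D\|^2\le\|D\|_F^2\le\eta^2:=\bar r^4/n+2\bar r^2p^{-1/2}\to0 .
\end{equation}
In particular,
\begin{equation}\label{small}
E\,\frac1n\sum_j\|V^\top w_j\|^2\le\eta\,E\|V\|_F^2\le k\eta .
\end{equation}
Set $s_j=V^\top z_j$, $r_j=\|x_j\|$, $y_j=\|w_j\|$, and
\[
J_j=\frac Tn\sum_{i\le j}y_i^2\,\gamma(s_i,r_i)\gamma(s_i,r_i)^\top .
\]

\medskip\noindent\emph{Step 2: the score.} Let $g_i=\gamma(V^\top x_i,r_i)$ and
\[
N_j=\frac1{b\bar p}\sum_{i\le j}\xi_iw_ig_i^\top=\beta\sum_{i\le j}\varepsilon_iw_ig_i^\top,\qquad\varepsilon_i=\frac{\xi_i}{\sqrt b},\quad\beta^2=\frac Tn\Big(\frac p{\bar p}\Big)^2 .
\]
This is a martingale for the filtration $\sigma(V,\mathcal I_j)$, and $E\|N_j-N_i\|_F^2\le C|j-i|/n$. We claim that
\begin{equation}\label{gram}
\max_{j\le n}E\big\|(V-N_j)^\top(V-N_j)-I-J_j\big\|\to0 .
\end{equation}
First, $E\|V^\top V-I\|\to0$, and $E\|V^\top N_j\|_F^2\le C\eta$ by \eqref{small}. Next,
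\[
N_j^\top N_j=\beta^2\sum_{i\le j}\varepsilon_i^2y_i^2g_ig_i^\top+Z_j+Z_j^\top,\qquad Z_j=\beta\sum_{i\le j}\varepsilon_iN_{i-1}^\top w_ig_i^\top .
\]
Replacing $\varepsilon_i^2$ by $1$ changes the first sum by $O(n^{-1/2})$ in $L^1$. Replacing $g_i$ by $\gamma(s_i,r_i)$ changes it by $O(\eta^{1/2})$, by \eqref{small}. So this sum is $J_j+o(1)$ in $L^1$, uniformly in $j$.

For $Z_j$, split the indices into $B=\lceil\eta^{-1/2}\rceil$ blocks of length at most $\lceil n/B\rceil$. Within each block, compare $N_{i-1}$ with its value at the start of the block. The difference has mean square at most $C/B$. By \eqref{deloc}, the value at the start contributes at most $C\eta$ per block. Thus
\[
E\|Z_j\|_F^2\le\frac Cn\sum_{i\le n}E\|N_{i-1}^\top w_i\|^2\le C(B\eta+1/B)\to0,
\]
which proves \eqref{gram}.

\medskip\noindent\emph{Step 3: a conditional van Trees inequality.} Fix $0\le j\le n$. Let $\Pi$ be the projection onto $U_{j+1}^\perp$, which is $\mathcal I_j$-measurable. Put $W=\Pi V$ and $\mathcal G=\sigma(\mathcal I_j,V-W)$. Given $\mathcal G$, the matrix $W$ has a density on $(U_{j+1}^\perp)^k$ proportional to
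\[
\exp\Big(-\frac{\bar p}2\|W\|_F^2-\frac1{2b}\sum_{i\le j}\big(Y_i-F(V^\top x_i,r_i)\big)^2\Big).
\]
The sampling rule contributes no factor, because each $x_i$ is a function of the conditioning data. Since $\Pi x_i=\Pi w_i$ for $i\le j$, the gradient of the logarithm of this density is $-\bar p\,\Pi(V-N_j)$. The density has Gaussian tails and this gradient grows at most linearly, so integration by parts gives
\begin{equation}\label{stein}
E\big[W^\top(V-N_j)\mid\mathcal G\big]=\frac{\operatorname{rank}\Pi}{\bar p}\,I=(1-o(1))I .
\end{equation}

Let $P_j=V^\top(I-\Pi)V$, so that $W^\top W=V^\top V-P_j$. Both $P_j$ and $J_j$ are $\mathcal G$-measurable. The Gram matrix of the columns of $[W,\ V-N_j]$ is positive semidefinite. Taking its conditional expectation and using \eqref{gram} and \eqref{stein}, we get
\[
\begin{pmatrix}I-P_j&I\\ I&I+J_j\end{pmatrix}\succeq-e_jI,
\]
with random $e_j\ge0$ such that $\max_jEe_j\to0$. Testing on vectors $(h,-(I+J_j)^{-1}h)$ yields $P_j\preceq M(J_j)+2e_jI$. For $z\in U_{j+1}$, the Cauchy--Schwarz inequality gives $V^\top zz^\top V\preceq\|z\|^2P_j$. Therefore, for $1\le j\le n$,
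\begin{equation}\label{approx}
s_js_j^\top\preceq(r_j^2-y_j^2)\big(M(J_{j-1})+2e_{j-1}I\big),\qquad V^\top\widehat u\widehat u^\top V\preceq M(J_n)+2e_nI .
\end{equation}

\medskip\noindent\emph{Step 4: passing to the limit.} The quantity $\bar e=e_n+\frac1n\sum_{j<n}e_j$ tends to zero in probability. It therefore suffices to consider a deterministic sequence of realizations satisfying \eqref{approx} with $\bar e\to0$, and to find a subsequence along which $V^\top\widehat u$ converges to a point of $\mathcal O_T$.

The piecewise linear paths through the points $(jT/n,J_j)$ are uniformly Lipschitz. The measures that put mass $T/n$ at each point $(jT/n,s_j,r_j,y_j)$ are tight by \eqref{approx}. Along a subsequence, the paths converge uniformly to some $J$, the measures converge weakly to some $d\tau\,\nu_\tau$ with each $\nu_\tau$ a probability measure, and $V^\top\widehat u$ converges to some $v$. As $\gamma$ is bounded and continuous, $\dot J(\tau)=\int y^2\gamma\gamma^\top d\nu_\tau$ for almost every $\tau$.

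The positive part of the largest eigenvalue of $ss^\top-(r^2-y^2)M(J(\tau))$ is continuous and nonnegative. By \eqref{approx} its integrals tend to zero, so its integral under the limit measure is zero. Hence $\nu_\tau$ is carried by triples accessible from $J(\tau)$, and $J$ is feasible. Finally, $vv^\top\preceq M(J(T))$ by \eqref{approx}.
\end{proof}

\subsection{Worst-Case Function}\label{sec:worst}
We take $k=2$, $T=1$, $r_0=2+2\sqrt2$ and $\bar r=r_0+2$. The profile is
\begin{equation}\label{profile}
F(s_1,s_2,r)=F_1(s_1,r)+s_2\,\psi(r)/r ,
\end{equation}
where $\psi(0)=0$, $\psi'=2$ on $[0,r_0]$, and $\psi'(r)=(\bar r-r)_+$ for $r\ge r_0$. Thus $\psi\le2(r_0+1)$, and $\gamma_2=\psi(r)/r$ equals $2$ for $r\le r_0$.

To define $F_1(s,r)$ for $0\le s\le r$, put $t=\sqrt{r^2-s^2}$ and $\rho=\sqrt{(s-2)^2+t^2}=\sqrt{r^2-4s+4}$. The following table gives $F_1$ and its derivative $\gamma_1=\partial_sF_1$ at fixed $r$.
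\[
\begin{array}{c|c|c|c}
\text{region}&\text{definition}&F_1&\gamma_1\\ \hline
\text{I}&s\le t\le2-s&s(2-t)&2-(t^2-s^2)/t\\[2pt]
\text{II}&s+t\ge2,\ \rho\ge\sqrt2&\frac12(2\sqrt2-\rho)_+^2&2(2\sqrt2-\rho)_+/\rho\\[2pt]
\text{III}&\text{otherwise}&2-\rho^2/2&2
\end{array}
\]
Region III lies in $\{t\le s\}$. We extend $F_1$ to be odd in $s$, and for $|s|>r$ we continue it affinely in $s$ with matching slope. The formulas for $\gamma_1$ agree on the interfaces and have bounded derivatives in $(s,r)$. So $F$ is a profile, with $0\le\gamma_1\le2$. We use \eqref{profile} to define $f_V$ on all of $\RR^p$.

\begin{lemma}\label{lem:smooth}
If $V^\top V\preceq I$, then $f_V\in\mathcal C_1$ and $\nabla f_V(0)=V\gamma_0$, where $\gamma_0=(2,2)^\top$.
\end{lemma}

The proof is in Appendix \ref{app:proofs}. To see the role of the two directions, note that a generic input has $s\approx0$ and $y\approx r$. There $y\gamma_1=r(2-r)_+\le1$, with equality at the step size of CFD. If this bound held at all accessible triples, the first direction alone would prove Theorem \ref{thm:main}.

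It does not hold. With $k=1$ and profile $F_1$, for $1/2<J\le5/8$ the point of region I with $\gamma_1=1$ and $t=1/(2(1-J))$ is accessible with $y^2=1/(4J(1-J))>1$. By Theorem \ref{thm:reach}, a sequential procedure then beats the constant $2$ on that prior. The second direction prevents this. It is confounded with the first near the origin. Separating the two takes evaluations away from the best step size, and these cost more than the separation gains.

To make this precise, write
\[
A=J_{11},\qquad S=\frac1{[(I+J)^{-1}]_{11}}-1,\qquad\lambda=1-(S-\tfrac12)_+ .
\]
With $h_c=(1,-c/2)^\top$, the Schur complement formula gives
\begin{equation}\label{schur}
S=\min_{c\in\RR}\big(c^2/4+h_c^\top Jh_c\big),\qquad\text{and so}\quad0\le S\le A .
\end{equation}

\begin{lemma}\label{lem:pointwise}
Suppose $S\le1$. Then every triple accessible from $J$ satisfies $\lambda y^2\gamma_1^2\le1$ and, for all $c\in[0,1]$,
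\[
y^2(h_c^\top\gamma)^2\le\tfrac{17}{16}(1-c)^2y^2\gamma_1^2+34c^2\big(1-\lambda y^2\gamma_1^2\big).
\]
\end{lemma}

This is an elementary calculation, given in Appendix \ref{app:proofs}. It implies that no feasible path gathers more information on the first direction than CFD does.

\begin{lemma}\label{lem:path}
Every feasible path for the profile \eqref{profile} has $J_{11}(1)\le1$.
\end{lemma}

\begin{proof}
Suppose not, and let $\tau_1<1$ be the first time at which $A=1$. On $[0,\tau_1]$ we have $S\le A\le1$. The inequalities of Lemma \ref{lem:pointwise} are affine in $y^2\gamma\gamma^\top$, so they pass to $\dot J$:
\[
\lambda\dot A\le1,\qquad h_c^\top\dot Jh_c\le\tfrac{17}{16}(1-c)^2\dot A+34c^2(1-\lambda\dot A).
\]
Define the time lost and the time gained by
\[
\ell=\int_0^{\tau_1}(1-\lambda\dot A)\,d\tau\ge0,\qquad\Gamma=\int_0^{\tau_1}(S-\tfrac12)_+\dot A\,d\tau .
\]
Then $\ell=\tau_1-1+\Gamma$, so $\Gamma>\ell$. Since $S\le A$, we have $\Gamma\le1/8$, and hence $\ell<1/8$. By \eqref{schur}, throughout $[0,\tau_1]$,
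\begin{equation}\label{Sbound}
S\le c^2/4+\tfrac{17}{16}(1-c)^2A+34c^2\ell .
\end{equation}
Note that a bound $S-\frac12\le d-\alpha(1-A)$ with $\alpha>0$ implies $\Gamma\le d^2/(2\alpha)$.

If $\ell\le1/16$, take $c=1/3$ in \eqref{Sbound}. This gives $d=34\ell/9$ and $\alpha=17/36$, so $\Gamma\le\frac{136}9\ell^2\le\ell$.

If $1/16\le\ell\le1/8$, take $c=1/4$. This gives $d=(29+544\ell)/256$ and $\alpha=153/256$, so $\Gamma\le(29+544\ell)^2/78336$. The right side is convex in $\ell$. At the two endpoints it equals $3969/78336<1/16$ and $9409/78336<1/8$. So again $\Gamma\le\ell$.

Both cases contradict $\Gamma>\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound is Theorem \ref{thm:upper}. For the lower bound, consider any sequence of parameters with $n\ge2p$, and any sequence of procedures. Replacing $f(x)$ by $\alpha f(x/\beta)$ multiplies both the risk and $L\sqrt b$ by $(\alpha/\beta)^2$. So we may assume $L=1$ and $b=n/p^2$, and must show that the risk is at least $2-o(1)$.

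Use the prior $f_V$ with profile \eqref{profile} and Gaussian noise. For $\|x\|\ge\bar r$, the value $f_V(x)$ depends only on $x/\|x\|$. We may therefore assume that all inputs lie in the ball of radius $\bar r$.

Write $\widehat\theta=\|\widehat\theta\|\widehat u$ with $\widehat u$ a unit vector. Then
\[
\|\widehat\theta-V\gamma_0\|^2\ge\|V\gamma_0\|^2-(\gamma_0^\top V^\top\widehat u)^2 .
\]
If $vv^\top\preceq M(J(1))$ for a feasible path $J$, then the Cauchy--Schwarz inequality and Lemma \ref{lem:path} give
\[
\|\gamma_0\|^2-(\gamma_0^\top v)^2\ge\gamma_0^\top(I+J(1))^{-1}\gamma_0\ge\frac{2^2}{1+J_{11}(1)}\ge2 .
\]
By Assertion 1 of Theorem \ref{thm:reach}, $\|\widehat\theta-V\gamma_0\|^2\ge2-o_P(1)$. By Lemma \ref{lem:smooth}, the worst-case MSE over $\mathcal C_1$ is at least
\[
E\big[\|\widehat\theta-V\gamma_0\|^2\,\mathbf 1\{V^\top V\preceq I\}\big]\ge2-o(1).
\]
The sequence of parameters was arbitrary, so the bound is uniform.
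\end{proof}

\section{Conclusion}\label{sec:conclusion}
We found the leading term of the minimax risk for black-box gradient estimation under a Lipschitz gradient, as the dimension grows. Central differences along random orthonormal bases attain it, so neither sequential design nor nonlinear processing improves the worst case. For known profiles of finitely many hidden directions, we characterized the limits of sequential sampling and showed that rounds of central differences reach them when $n/p\to\infty$. Under a Lipschitz Hessian, a single step size is not asymptotically optimal.

Three questions remain open here. We do not know the exact risk for $\mathcal C_L$ at fixed $p$, nor the exact high-dimensional constant for $\mathcal H_a$. We also do not know whether the sufficiency of finite differences in Theorem \ref{thm:reach} extends to unknown profiles and to general smooth functions.

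\appendix
\section*{Appendix}
\section{Useful Results}

\begin{lemma}[Poincar\'e inequality on the sphere]\label{lem:poincare}
If $u$ is uniform on the unit sphere of $\RR^p$ and $q\in C^1(\RR^p)$, then $\operatorname{Var}q(u)\le E\|\nabla q(u)\|^2/(p-1)$.
\end{lemma}

\begin{lemma}[Consequence of Sto\"ilow factorization; {\cite[Section 5.5]{aim}}]\label{lem:stoilow}
Let $\Phi:\mathbb C\to\mathbb C$ be Lipschitz, with $|\bar\partial\Phi|\le\kappa|\partial\Phi|$ almost everywhere for some $\kappa<1$. Then $\Phi$ is a holomorphic function composed with a homeomorphism. In particular, either its zeros are isolated or $\Phi\equiv0$.
\end{lemma}

\begin{lemma}\label{lem:theta}
The matrix map $\Theta(C)=C(I+C^\top C)^{-1/2}$ is $1$-Lipschitz in Frobenius norm, and $\Theta(C)\Theta(C)^\top=M(CC^\top)$.
\end{lemma}

\begin{proof}
The identity follows from the singular value decomposition. Let $\vartheta(x)=x/\sqrt{1+x^2}$, which is $1$-Lipschitz. For symmetric matrices $X,X'$ with eigenpairs $(\alpha_i,u_i)$ and $(\alpha_j',u_j')$,
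\[
\|\vartheta(X)-\vartheta(X')\|_F^2=\sum_{i,j}(\vartheta(\alpha_i)-\vartheta(\alpha_j'))^2(u_i^\top u_j')^2\le\|X-X'\|_F^2 .
\]
Apply this to $X=\left(\begin{smallmatrix}0&C\\C^\top&0\end{smallmatrix}\right)$, for which $\vartheta(X)=\left(\begin{smallmatrix}0&\Theta(C)\\\Theta(C)^\top&0\end{smallmatrix}\right)$.
\end{proof}

\section{Missing Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Appending the rows of $(I-V^\top V)^{1/2}$ to $V$ gives a matrix $\widetilde V$ with orthonormal columns, and $f_V(x)=f_{\widetilde V}(x,0)$. So we may assume that the columns $v_1,v_2$ of $V$ are orthonormal.

Consider first $f_1(x)=F_1(v_1^\top x,\|x\|)$ on the half-space $s=v_1^\top x\ge0$. Here $t$ is the distance from $x$ to the line $\RR v_1$, and $\rho=\|x-2v_1\|$. In the coordinates $(s,t)$, the values and gradients match across each interface:
\begin{itemize}
\item between I and III, where $s=t$, they are $2s-s^2$ and $(2-s,-s)$;
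\item between I and II, where $s+t=2$ and $\rho=\sqrt2\,t$, they are $s^2$ and $(s,-s)$;
\item between II and III, where $\rho=\sqrt2$, the value is $1$ and the derivative in $\rho$ is $-\sqrt2$.
\end{itemize}
Also $f_1=0$ on $\{s=0\}$, so the odd extension is $C^1$. The eigenvalues of the Hessian are $\pm1$ and $-s/t$ in region I. They are $1$ and $1-2\sqrt2/\rho$ in the part of region II where $f_1\ne0$, and $-1$ in region III. All of them lie in $[-1,1]$. Hence $f_1\in\mathcal C_1$. Moreover $\nabla f_1(0)=2v_1$, and $f_1(x)=0$ for $\|x\|\ge r_0$.

Next let $f_2(x)=(v_2^\top x)\chi(\|x\|)$ with $\chi(r)=\psi(r)/r$. This function is $C^1$, and it equals $2v_2^\top x$ for $\|x\|\le r_0$. For $r=\|x\|>r_0$, let $\phi$ be the angle between $x$ and $v_2$. On the plane spanned by $x$ and $v_2$, in a suitable orthonormal basis starting with $x/r$, the Hessian is
\[
\begin{pmatrix}\psi''\cos\phi&\chi'\sin\phi\\ \chi'\sin\phi&\chi'\cos\phi\end{pmatrix}.
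\]
Its other eigenvalues equal $\chi'\cos\phi$. We have $|\psi''|\le1$, and $|\chi'|=(\psi-r\psi')/r^2\le2/r_0<1/2$. Put $\omega=|\cos\phi|$. The norm of the displayed matrix is at most that of the matrix with diagonal $(\omega,\omega/2)$ and off-diagonal entries $\frac12\sqrt{1-\omega^2}$. That norm is at most $1$, because $(1-\omega)(1-\omega/2)\ge(1-\omega^2)/4$.

The Hessian of $f_2$ vanishes inside the ball of radius $r_0$, and that of $f_1$ vanishes outside it. So $f_V=f_1+f_2\in\mathcal C_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pointwise}]
The case $y=0$ is trivial. If $\gamma_1=0$, then $y^2(h_c^\top\gamma)^2\le c^2\psi^2/4\le c^2(r_0+1)^2<34c^2$ for $c>0$, and the claim follows. So assume $y>0$ and $\gamma_1>0$. Then $r\le r_0$, which gives $h_c^\top\gamma=\gamma_1-c$. Write $g=\gamma_1$ and $s=|s_1|$, and put
\[
Q=\lambda g^2+K(g-1)^2,\qquad K=\begin{cases}1/2,&g\ge1,\\1/34,&g<1.\end{cases}
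\]
It suffices to prove
\begin{equation}\label{key}
y^2Q\le1 .
\end{equation}
Indeed, $g-c=(1-c)g+c(g-1)$. For $g\ge1$ its square is at most $\frac{17}{16}(1-c)^2g^2+17c^2(g-1)^2$. For $g<1$ the two terms have opposite signs, so the square is at most $(1-c)^2g^2+c^2(g-1)^2$. In both cases \eqref{key} gives the lemma.

Since $M(J)_{11}=S/(1+S)$, condition \eqref{access} implies $y\le t$ and $s^2\le S(t^2-y^2)$. Raising $S$ to $1/2$ preserves these inequalities and leaves $\lambda$ unchanged. So we may assume
\[
\tfrac12\le S\le1,\qquad\lambda=\tfrac32-S,\qquad y^2\le t^2-s^2/S .
\]
In particular $s<t$, so the point lies in region I or II.

\medskip\noindent\emph{Region II.} Here $\rho^2=32/(2+g)^2$. Since $(2-s)^2+s^2/S\ge4/(1+S)$,
\begin{equation}\label{star}
y^2\le\frac{32}{(2+g)^2}-\frac4{1+S}.
\end{equation}
We show that \eqref{star} implies \eqref{key}. If $g<1/10$, then $y^2\le6$ and $Q\le\frac1{100}+\frac1{34}<\frac16$. Suppose $g\ge1/10$. The tangent line at $\lambda=5/6$ gives $4/(1+S)\ge\frac65+\frac{36}{25}\lambda$. Also $(2+g)^3-\frac{80}3g\ge(2+g)^3-27g=(g-1)^2(g+8)$. Hence
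\[
y^2+\frac{36}{25}\lambda\le\frac{32}{(2+g)^2}-\frac65
=\frac{12}{5g}-\frac65\cdot\frac{(2+g)^3-\frac{80}3g}{g(2+g)^2}
\le\frac{12}{5g}-\frac65\cdot\frac{(g-1)^2(g+8)}{g(2+g)^2}.
\]
The ratio $g(g+8)/(2+g)^2$ is at least $1$ for $g\ge1$, and at least $4/45$ for $1/10\le g<1$. In both cases it is at least $6K/5$. Therefore
\[
y^2+\frac{36}{25}\,\frac Q{g^2}\le\frac{12}{5g}.
\]
The left side is at least $\frac{12}{5g}\,y\sqrt Q$, which proves \eqref{key}.

\medskip\noindent\emph{Region I.} Put $\kappa=2-g$, so that $s^2=t^2-\kappa t$. The condition $s\le2-t$ becomes $t\le t_*:=4/(2+g)$, and
\[
y^2\le\varphi(t):=\frac{\kappa t-(1-S)t^2}S .
\]
If $\varphi$ is nondecreasing on $[0,t_*]$, then $y^2\le\varphi(t_*)=t_*^2-(2-t_*)^2/S$. As $t_*^2+(2-t_*)^2/S\ge4/(1+S)$, this is at most $2t_*^2-4/(1+S)$. That is \eqref{star}, so we are done. Otherwise
\[
S<1,\qquad\frac\kappa{2(1-S)}<t_*,\qquad y^2\le\frac{\kappa^2}{4S(1-S)} .
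\]

If $S\le3/4$, then $4S(1-S)\ge\lambda\ge3/4$, and so $y^2Q\le\kappa^2g^2+\frac43K\kappa^2(g-1)^2$. Now $\kappa^2g^2\le\kappa g=1-(g-1)^2$ and $\frac43K\kappa^2\le1$. This gives \eqref{key}.

If $S>3/4$, then $\kappa<t_*/2\le1$. So $g>1$, $t_*<4/3$, and $y^2\le\kappa t_*/(2S)\le\kappa$. On $[1,2]$ we have $(2-g)g^2\le32/27$ and $(2-g)(g-1)^2\le4/27$. Since $\lambda<3/4$, we get $y^2Q\le\frac34\cdot\frac{32}{27}+\frac12\cdot\frac4{27}<1$.
\end{proof}

\begin{proof}[Proof of Assertion 2 of Theorem \ref{thm:reach}]
Let $J$ be a feasible path with $vv^\top\preceq M(J(T))$. We first discretize it with a small head start, then remove the head start, and finally implement the result.

Fix $\varepsilon>0$. Cut $[0,T]$ into finitely many intervals $[\tau,\tau']$ with $J(\tau')\preceq J(\tau)+\varepsilon I$. The map $M$ is monotone, so the set $\mathcal K(J)$ increases with $J$. Thus $(J(\tau')-J(\tau))/(\tau'-\tau)\in\mathcal K(J(\tau)+\varepsilon I)$. Writing each of these as a finite convex combination, we obtain triples $(s_l,r_l,y_l)$ with $y_l>0$ and durations $\tau_l>0$, for $l=1,\dots,q$, with the following properties. Put
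\[
c_l=\sqrt{\tau_l}\,y_l\,\gamma(s_l,r_l),\qquad C_l=[\,0,\ \sqrt\varepsilon I_k,\ c_1,\dots,c_{l-1}\,],
\]
where the first entry of $C_l$ is a zero column. Then $\sum_l\tau_l\le T$, $\sum_lc_lc_l^\top=J(T)$, and the $l$th triple is accessible from $C_lC_l^\top$. By Lemma \ref{lem:theta},
\[
s_l=\sqrt{r_l^2-y_l^2}\;\Theta(C_l)h_l,\qquad v=\Theta(C_{q+1})h_{q+1},
\]
for some vectors with $\|h_l\|\le1$. Because of the zero column, we may take $\|h_l\|=1$.

Now define recursively, with $k+1$ leading zero columns,
\[
C_l'=[\,0,\dots,0,\ c_1',\dots,c_{l-1}'\,],\quad v_l'=\Theta(C_l')h_l,\quad s_l'=\sqrt{r_l^2-y_l^2}\;v_l',\quad c_l'=\sqrt{\tau_l}\,y_l\,\gamma(s_l',r_l).
\]
Let $\Lambda$ be the Lipschitz constant of $\gamma$, and let $\Delta_l=\|C_l-C_l'\|_F^2$. Then $\Delta_1=k\varepsilon$, and Lemma \ref{lem:theta} gives $\Delta_{l+1}\le(1+\tau_l\bar r^4\Lambda^2)\Delta_l$. Hence $\|v'_{q+1}-v\|^2\le k\varepsilon\exp(T\bar r^4\Lambda^2)$, which is less than $\epsilon^2$ for small $\varepsilon$.

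The procedure maintains a matrix $O_l$ with $p$ rows such that, in probability,
\begin{equation}\label{induction}
V^\top O_l\to C_l',\qquad O_l^\top O_l\to I+C_l'^\top C_l' .
\end{equation}
Initially its columns are $k+1$ standard basis vectors. Given $O_l$, let $d_l$ be the normalization of $O_l(I+C_l'^\top C_l')^{-1/2}h_l$. By \eqref{induction}, $V^\top d_l\to v_l'$.

Round $l$ has center $\sqrt{r_l^2-y_l^2}\,d_l$ and step $y_l$. It uses a random orthonormal basis $(u_i)$ of $d_l^\perp$, and evaluates each point $\lfloor\tau_ln/(2pT)\rfloor$ times. The total budget is at most $n$, and every input in this round has norm $r_l$. The noiseless difference quotient along $u_i$ is therefore
\[
\big(\gamma(s_l',r_l)+o_P(1)\big)^\top V^\top u_i+O(\|V^\top u_i\|^2),
\]
where the $o_P(1)$ term does not depend on $i$. Since $\sum_i\|V^\top u_i\|^4=O_P(1/p)$, the round returns
\[
(I-d_ld_l^\top)V\gamma(s_l',r_l)+\zeta+o_P(1).
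\]
Here $\zeta$ is an isotropic Gaussian vector in $d_l^\perp$ given $V$ and the past. As $n/p\to\infty$, we have $\|\zeta\|^2\to1/(\tau_ly_l^2)$.

Add the known vector $d_l\,v_l'^\top\gamma(s_l',r_l)$ and multiply by $\sqrt{\tau_l}\,y_l$. The result is $Vc_l'+e+o_P(1)$, where $e$ is a unit vector asymptotically orthogonal to the columns of $V$ and $O_l$. Appending it to $O_l$ gives \eqref{induction} for $l+1$. The procedure returns $\widehat u=d_{q+1}$, for which $V^\top\widehat u\to v_{q+1}'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hessian}]
By scaling, assume $a=2$ and $p^2b/n=2$, so that $r^*=3$. For a unit vector $e$, write $s=e^\top x$ and $t=\|x-se\|$.

\medskip\noindent\emph{One step size.} The Hessian of the cubic $P=st^2-s^3/3$ is linear in $x$, with eigenvalues $\pm2\|x\|$ and $2s$. So $P\in\mathcal H_2$. Using $E(e^\top u)^4=3/(p(p+2))$, the bias of $\bar G_n(\delta)$ along $e$ is $\delta^2(1-\frac4{p+2})$. With noise of variance $b$, the MSE is at least $\delta^4(1-\frac4{p+2})^2+2/\delta^2\ge3-o(1)$.

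\medskip\noindent\emph{Reduction to the plane.} For a fixed $\eta\in(0,1/17]$ to be chosen, consider
\[
(1+\eta)\bar G_{n_1}(1)-\eta\,\bar G_{n_2}(3),
\]
where $n_1+n_2=n$ and the ratio $n_1:n_2$ tends to $(1+\eta):\eta/3$. The noise contributes variance at most $2(1+4\eta/3)^2+o(1)$. The estimator is exact on quadratics, so we may assume that $f$, $\nabla f$ and $\nabla^2f$ vanish at the origin. Then $\|\nabla f(x)\|\le\|x\|^2$. By the argument for \eqref{frame}, the independent random bases contribute variance $O(p/n)=o(1)$.

By the divergence theorem, the bias of $\bar G(\delta)$ along $e$ is the average of $e^\top\nabla f$ over the ball of radius $\delta$. This is unchanged if we average $f$ over the orthogonal maps fixing $e$ and take its odd part in $s$. Both operations preserve the class. So we may assume $f(x)=h(s,t)$ with $h\in\mathcal D$, where $\mathcal D$ is the set of functions in $\mathcal H_2$ on $\RR^2$ that are odd in $s$, even in $t$, and vanish to second order at the origin. As $p\to\infty$, the uniform law on the ball concentrates at $(s,t)=(0,\delta)$. The bias along $e$ is therefore
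\[
(1+\eta)h_s(0,1)-\eta h_s(0,3)+o(1),
\]
uniformly in $f$ and $e$. The set $\mathcal D$ is symmetric, and compact under local $C^2$ convergence. Its members satisfy $|h_s(0,t)|\le t^2$.

\medskip\noindent\emph{Rigidity.} We claim that $h\in\mathcal D$ and $h_s(0,1)=1$ force $h=P$. The function $h_{st}(0,\cdot)$ is $2$-Lipschitz, vanishes at $0$, and has integral $1$ over $[0,1]$. So it equals $2t$ there. By oddness, $h_{ss}=h_{tt}=0$ on $\{s=0\}$. Thus the Hessian of $\varphi=h-P$ vanishes on a segment.

Identify $(s,t)$ with $s+it$, and let $\Phi=\partial^2\varphi$, which is Lipschitz. For each cube root of unity $u$, the third derivative of $P$ in direction $u$ is $-2$. That of $h$ is at least $-2$ almost everywhere. Hence, almost everywhere,
\[
0\le(u\partial+\bar u\bar\partial)^3\varphi=2\operatorname{Re}\partial\Phi+6\operatorname{Re}(u\,\bar\partial\Phi).
\]
One of the three roots satisfies $\operatorname{Re}(u\,\bar\partial\Phi)\le-|\bar\partial\Phi|/2$. It follows that $|\bar\partial\Phi|\le\frac23|\partial\Phi|$. Since $\Phi$ vanishes on a segment, Lemma \ref{lem:stoilow} gives $\Phi\equiv0$. All third derivatives of $\varphi$ then vanish, so $\varphi=0$.

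\medskip\noindent\emph{Conclusion.} We have $P_s(0,3)=9$. By compactness, there is $\varepsilon\in(0,1)$ such that $h\in\mathcal D$ and $h_s(0,1)\ge1-\varepsilon$ imply $h_s(0,3)\ge8$. Take $\eta=\varepsilon/17$. Then every $h\in\mathcal D$ satisfies
\[
(1+\eta)h_s(0,1)-\eta h_s(0,3)\le\max\{1-7\eta,\ (1+\eta)(1-\varepsilon)+9\eta\}=1-7\eta .
\]
The bias thus has norm at most $1-7\eta+o(1)$. The MSE is at most
\[
(1-7\eta)^2+2(1+4\eta/3)^2+o(1)\le3-5\eta+o(1). \qedhere
\]
\end{proof}

\end{document}
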